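# Hovering Below the Momentum-Theory Power with Downward Thrust: Aerodynamic Limits of Continuum Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the equations of fluid motion allow a dense hovering swarm to do. The swarm is a body force $f$ of total thrust $T$, confined to a ball of radius $R$ in unbounded incompressible air of unit density. Its ideal power is $\int|f\cdot u|$, where $u$ is the air velocity. Momentum theory predicts the power $P_F=T^{3/2}/(\sqrt{2\pi}R)$. We prove that no fixed fraction of $P_F$ is a lower bound, even for a motionless swarm. For the Euler equations, we construct steady weak solutions with exactly downward force and arbitrarily small power. For the Navier–Stokes equations at every sufficiently large Reynolds number $\mathrm{Re}$, we construct smooth steady solutions with power $O(\mathrm{Re}^{-1/12})P_F$. Their force is downward up to a relative $L^1$ error $O(\mathrm{Re}^{-1/24})$. Stability of these flows is not addressed. Two further results hold for $\mathrm{Re}\ge1$ and sufficiently long flights from rest. Every swarm creates a wind of order at least $\sqrt T/R$ in its vicinity. Smooth axisymmetric swarms whose load decreases away from the axis, with bounded slope, attain this order and use power comparable to $P_F$, uniformly in viscosity and flight time.

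## I. Introduction

Downwash limits how closely multirotors can fly. With Neural-Swarm2, Shi, Hönig, Shi, Yue, and Chung [1] showed that much of the customary safety distance can be recovered by learning the interaction forces. Their planner minimizes control effort under a bound on these forces, and a model trained on at most three vehicles supported flights with sixteen. They leave the theory of generalization to larger swarms open. Behind that question is a physical one: how much downwash and power must a large, dense swarm accept, however well it is arranged and controlled?

The usual estimate treats the swarm as one large rotor. Rankine–Froude momentum theory [3] then gives a downwash of order $\sqrt T/R$ and the power

$$P_F=\frac{T^{3/2}}{\sqrt{2\pi}\,R}.$$

At fixed spacing, the downwash on each of $N$ vehicles would grow like $N^{1/6}$. A duct can reduce the power of a rotor, but a duct carries large internal forces. A motionless swarm has none, since each vehicle exerts only its own weight on the air.

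We show that such a swarm can nevertheless beat the estimate by an arbitrarily large factor in the continuum model. It uses a duct made of air: a vortex ring, held stationary by swirl in its core. Almost all of the weight sits in the core, where the downwash is zero. In an ideal fluid the force is exactly downward (Theorem 6). In a viscous fluid, a vanishing auxiliary force sustains the ring, and the power falls by a factor of order at least $\mathrm{Re}^{1/12}$ (Theorem 5). The auxiliary force is included in the power, and no credit is taken for energy extracted from the air.

We also prove the parts of the classical picture that survive. The wind *around* a swarm cannot be removed, so a limit on that wind allows a total weight of order at most $R^2$ (Theorem 1). For axisymmetric, centrally loaded swarms, the momentum-theory scaling follows from the Navier–Stokes equations (Theorem 3). For those swarms, predictors with a bounded neighborhood cannot remain accurate as the size grows (Corollary 4).

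## II. Related Work

Learned interaction models [1], [2] are fitted to a few vehicles. Gielis et al. [2] measured the nonlinear merging of neighboring wakes. These works do not give bounds for arbitrary swarm size.

Several ways around the classical rotor limits are known in engineering models. A duct can be represented by a bound ring vortex that increases the flow through the rotor [4], [5], and we borrow this idea. Dabiri [6] proposed using unsteady motion to exceed the Betz limit for turbines. Van Kuik [7] studied propeller wakes that expand under strong swirl. It is also classical that swirl in the core slows a vortex ring [8]. We know of no earlier solution of the Euler or Navier–Stokes equations that gives an unbounded gain with steady, downward or asymptotically downward forcing.

Theorem 1 adapts the test-function argument of Doering and Foias [9]. The reverse estimate, an upper bound on the wind that is independent of viscosity, needs a different tool. We obtain it from a monotone weighted moment of the vorticity, in the spirit of Morawetz [10]. Monotone moments were used for unforced anti-parallel axisymmetric flows by Choi and Jeong [11] and by Cao, Fan, and Qin [12]. Our Lemma 2 concerns vorticity of one sign, and its weight is compatible with viscosity. We also use the axisymmetric Biot–Savart estimates of Feng and Šverák [13].

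## III. Problem Statement

We first define the model and its performance measures, and then collect the identities needed for axisymmetric flows. The notation $A\lesssim B$ means $A\le CB$, with $C$ absolute unless stated otherwise. We write $A\asymp B$ when both directions hold.

### A. Swarm and Air Dynamics

The air has unit density and viscosity $\nu$, and satisfies

$$\partial_tu+u\cdot\nabla u+\nabla p-\nu\Delta u=f,\qquad \operatorname{div}u=0\quad\text{in }\mathbb R^3. \tag{1}$$

Here $f$ is the total force density exerted by the vehicles. Let $e$ be the downward unit vector and $B_R$ the closed ball of radius $R$ about the origin. A swarm of weight $T$ *hovers in $B_R$* if, at all times,

$$\operatorname{supp}f\subset B_R,\qquad \int f\cdot e\,dx=T. \tag{2}$$

This allows any vehicle types, motions, and controllers. A *static swarm* is the special case $f=ge$, where $g(x)\ge0$ is the weight density.

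Let $\langle\cdot\rangle$ denote the average over a flight $[0,t_f]$; it is omitted for steady flows. The wind, ideal power, and Reynolds number are

$$U^2=\Big\langle\frac1{|B_{2R}|}\int_{B_{2R}}|u|^2dx\Big\rangle,\qquad P=\Big\langle\int|f\cdot u|\,dx\Big\rangle,\qquad \mathrm{Re}=\frac{\sqrt T}{\nu}.$$

As in momentum theory, $P$ omits blade and airframe losses. Two triples $(T,R,\nu)$ with the same $\mathrm{Re}$ are related by a rescaling of space and time, which preserves $P/P_F$.

We fix a smooth nonincreasing cutoff $\zeta$, equal to $1$ on $[0,1]$, positive on $[0,2)$, and zero on $[2,\infty)$.

### B. Axisymmetric Flows

Use cylindrical coordinates $(r,\theta,z)$ with $z$ along $e$, and put $d\mu=r\,dr\,dz$. Integrals with no displayed measure are taken against $\mu$. We also regard functions of $(r,z)$ as functions on $\mathbb R^5=\mathbb R^4\times\mathbb R$. Define

$$\Delta_5=\partial_r^2+\tfrac3r\partial_r+\partial_z^2,\qquad E=\partial_r^2-\tfrac1r\partial_r+\partial_z^2,\qquad J\psi=\frac{-\psi_ze_r+\psi_re}{r}.$$

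Then $E(r^2\phi)=r^2\Delta_5\phi$, and $J\psi$ is divergence-free in $\mathbb R^3$.

Call $\xi(r,z)$ *admissible* if it is nonnegative, bounded, and exponentially decaying. We associate with it

$$\phi=(-\Delta_5)^{-1}\xi,\qquad \psi=r^2\phi,\qquad v=J\psi,$$

so that $\operatorname{curl}v=r\xi e_\theta$. The Newton kernel in $\mathbb R^5$ gives $\psi(x)=\int G(x,x')\xi(x')\,d\mu(x')$, where

$$G(x,x')=\operatorname{avg}\frac{r^2r'^2}{4|X-X'|^3}\ \ge\ \frac{r^2r'^2}{4(|x|+|x'|)^3}. \tag{3}$$

The average is over points $X,X'\in\mathbb R^5$ with coordinates $(r,z)$ and $(r',z')$. For $x_0$ on the axis, we have

$$\phi(x_0)=\frac14\int\frac{r^2\xi}{|x-x_0|^3},\qquad\qquad \int\xi\psi_z=0. \tag{4}$$

The second identity follows from the antisymmetry of $\partial_zG$ and does not need the sign of $\xi$.

Suppose $V$ is a bounded, axisymmetric, divergence-free field without swirl, and $\xi$ is a smooth admissible solution of

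$$\partial_t\xi+V\cdot\nabla\xi-\nu\Delta_5\xi+\kappa\xi=\sigma. \tag{5}$$

Integration by parts against a smooth weight $a$ of polynomial growth gives

$$\frac d{dt}\int a\xi=\int a\sigma+\int\xi\,(V\cdot\nabla a+\nu Ea-\kappa a)-2\nu\int_{\mathbb R}(a\xi)(0,z)\,dz. \tag{6}$$

For swirl-free flows with $f=ge$, the curl of (1) is (5) with $V=v$, $\kappa=0$, and $\sigma=-g_r/r$.

## IV. Limits on Wind and Power

We start with a bound for all swarms. We then prove a monotonicity lemma and use it to show that the wind bound has the right order.

### A. Arbitrary Swarms

**Theorem 1.** *Let $f\in L^2_{\rm loc}$ satisfy (2), and let $\mathrm{Re}\ge1$. Let $u$ be either a Leray–Hopf solution from rest with $t_f\ge R^2/\sqrt T$, or a steady weak solution with*

$$u\in L^6(\mathbb R^3),\qquad \nu\int|\nabla u|^2dx\le\int f\cdot u\,dx. \tag{7}$$

*Then $U\gtrsim\sqrt T/R$ and $P\gtrsim P_F/\mathrm{Re}$.*

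*Proof.* Scale to $R=T=1$. The field $w=J(r^2\zeta(|x|)/2)$ equals $e$ on $B_1$ and is supported in $B_2$. Test (1) with $w(x)\vartheta(t/t_f)$, where $\vartheta\in C_c^\infty(0,1)$ has integral one. This gives $1\lesssim U^2+\nu U+U/t_f$, with the last term absent in the steady case. Hence $U\gtrsim1$. The energy and Sobolev inequalities give $P\ge\nu\langle\|\nabla u\|_2^2\rangle\gtrsim\nu U^2$. ∎

### B. A Monotone Moment of the Vorticity

For a point $x_0=z_0e$ on the axis, set

$$a=1-\frac{z-z_0}{|x-x_0|},\qquad \lambda=|x-x_0|^{-3},\qquad M=\int\lambda\psi\xi. \tag{8}$$

Then $0\le a\le2$, and $Ea=0$ away from $x_0$. Identity (6) remains valid for this weight. Indeed, $r|\nabla a|$ is bounded, so the boundary terms on a small half-circle about $x_0$ vanish with its radius. For any stream function $\beta$, direct differentiation gives

$$J\beta\cdot\nabla a=-\lambda\,(x-x_0)\cdot\nabla\beta. \tag{9}$$

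**Lemma 2.** *For admissible $\xi$ and every $L>0$,*

$$-\int\xi\,v\cdot\nabla a\ge\frac M2,\qquad \phi(x_0)^2\le2M,\qquad \int_{B_L(x_0)}(|v|^2+\psi\xi)\lesssim L^3M.$$

*Proof.* Take $x_0=0$ and write $\lambda'=\lambda(x')$, $\xi'=\xi(x')$. Since $\lambda$ decreases with $|x|$,

$$(\lambda X-\lambda'X')\cdot(X-X')=\tfrac{\lambda+\lambda'}2|X-X'|^2+\tfrac{\lambda-\lambda'}2(|X|^2-|X'|^2)\le\tfrac{\lambda+\lambda'}2|X-X'|^2 .$$

Therefore

$$(\lambda X\cdot\nabla_X+\lambda'X'\cdot\nabla_{X'})\log\frac{r^2r'^2}{|X-X'|^3}\ \ge\ 2(\lambda+\lambda')-\tfrac32(\lambda+\lambda').$$

Use (9) and symmetrize the absolutely convergent double integral:

$$-\int\xi\,v\cdot\nabla a=\int\xi\lambda\,x\cdot\nabla\psi\ \ge\ \frac12\iint\frac{\lambda+\lambda'}2G\xi\xi'=\frac M2 .$$

By convexity, $(\lambda+\lambda')/2\ge\lambda\lambda'(|x|+|x'|)^3/8$. Together with (3) and (4), this gives $M\ge\phi(0)^2/2$.

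For the last claim, the bound on $\psi\xi$ is immediate. Split $\xi=\xi_1+\xi_2$ into its parts inside and outside $B_{2L}$. The first satisfies $\int|v_1|^2=\int\psi_1\xi_1\le8L^3M$. The potential of the second is nonnegative and harmonic in $B_{2L}\subset\mathbb R^5$. Harnack's inequality and the gradient estimate give $|v_2|\lesssim\phi(0)\lesssim\sqrt M$ on $B_L$. ∎

### C. Centrally Loaded Swarms

For smooth, spatially compactly supported, axisymmetric forces without swirl, the solution of (1) from rest is global, smooth, axisymmetric, and swirl-free [14], [15].

**Theorem 3.** *Let $f=g(r,z,t)e$ be smooth and satisfy (2), with*

$$0\le-g_r/r\le DT/R^5. \tag{10}$$

*There are $c,C>0$, depending only on $D$, such that for $\mathrm{Re}\ge1$ and $t_f\ge CR^2/\sqrt T$ the solution from rest satisfies*

$$U\le C\frac{\sqrt T}R,\qquad cP_F\le\Big\langle\int f\cdot u\,dx\Big\rangle\le P\le CP_F .$$

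*Proof.* Scale to $R=T=1$ and let constants depend on $D$. Then $0\le\sigma\le D$, $0\le g\le D/2$, and $\pi\int r^2\sigma=1$. By the maximum principle, $\xi$ is admissible at each time. Identity (6) and Lemma 2, with $x_0=0$, give

$$\frac d{dt}\int a\xi+\frac M2\le\int a\sigma\lesssim1 .$$

Thus $\langle M\rangle\lesssim1$. Lemma 2 gives $U\lesssim1$, and Cauchy–Schwarz gives $P\lesssim1$.

For the lower bound, put $Y=\int r^2\xi\,(1+|x|)^{-3}$. By (3), $\phi\ge Y/4$ on $B_1$, so

$$\int f\cdot u\,dx=2\pi\int r^2\phi\,\sigma\ge Y/2 .$$

The function $\bar\xi=\xi/(1+\xi)\le\min(1,\xi)$ satisfies

$$\partial_t\bar\xi+v\cdot\nabla\bar\xi-\nu\Delta_5\bar\xi\ge\sigma(1-2\xi).$$

Test this with $a_0=r^2\zeta(|x|)$. We have $|Ea_0|\lesssim r^2$ and $|v\cdot\nabla a_0|\lesssim r^2(\phi+|\nabla\phi|)$. The Newton kernel and its gradient are locally integrable in $\mathbb R^5$, so $\int_{B_2}r^2(\phi+|\nabla\phi|)\lesssim Y$. It follows that

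$$\frac d{dt}\int a_0\bar\xi\ge\frac1\pi-CY .$$

Since $\int a_0\bar\xi\lesssim1$, we get $\langle Y\rangle\gtrsim1$ once $t_f$ exceeds a constant. ∎

**Corollary 4.** *Fix $\nu>0$ and a time-independent load $g$ satisfying Theorem 3 with $R=T=1$. Consider the swarms $g(x/R)$, of weight $T=R^3$, with $R\ge\nu^{2/3}$ and $t_f\ge C\sqrt R$. Any prediction $\hat w$ of the downwash with $|\hat w|\le w_0$ satisfies*

$$\Big\langle\frac1T\int g(x/R)\,|u\cdot e-\hat w|\,dx\Big\rangle\ge c\sqrt R-w_0 .$$

*Proof.* Condition (10) holds with the same $D$ for all $R$. Divide the lower bound of Theorem 3 by $T$. ∎

A fixed Lipschitz network has bounded output if it reads boundedly many neighbors at bounded relative states. In this model its downwash error therefore grows at least like $N^{1/6}$, where $N\propto R^3$ is the swarm size.

## V. Interaction-Assisted Hovering

Theorem 3 might suggest that downward thrust always costs power of order $P_F$. Our main results show that it does not.

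**Theorem 5.** *There are absolute constants $C$ and $\mathrm{Re}_0$ with the following property. For all $T,R,\nu>0$ with $\mathrm{Re}\ge\mathrm{Re}_0$, equation (1) has a smooth steady axisymmetric solution satisfying (7), with smooth force supported in $B_R$, such that*

$$\int f\,dx=Te,\qquad \int|f\cdot u|\,dx\le C\,\mathrm{Re}^{-1/12}P_F .$$

*Moreover, $u\cdot e=0$ on a solid torus in $B_R$, and there is a load $0\le g\le CT/R^3$, supported on that torus, with*

$$\int|f-ge|\,dx\le C\,\mathrm{Re}^{-1/24}\,T .$$

**Theorem 6.** *For all $T,R,\eta>0$ there is a bounded load $g\ge0$, supported in $B_R$, and a locally bounded weak solution of*

$$\operatorname{div}(u\otimes u)+\nabla p=ge,\qquad\operatorname{div}u=0,$$

*such that $\int g\,dx=T$, $\int g\,|u\cdot e|\,dx\le\eta P_F$, and $\int_{B_L}|u|^2dx=O(L)$ as $L\to\infty$.*

The last condition is the energy growth of a single jet. It rules out a uniform ambient wind.

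We work in units in which the swarm has a small radius $4\varepsilon$, so that $P_F\asymp1/\varepsilon$ when $T\asymp1$. We first choose the ring and couple it to a wake. We then show that the thrust stays of order one while the power stays bounded as $\varepsilon\to0$. Standard elliptic estimates are used as in [16].

### A. Shape of the Ring

Let $\Gamma(x)=G(x,(1,0))$ be the stream function of a circular vortex filament. By [13, (2.11) and the proof of Lemma 2.7],

$$\Gamma=\sqrt r\,F(s),\qquad s=\frac{(r-1)^2+z^2}{r},\qquad F(s)=F_1(s)\log\frac1s+F_2(s)\ \text{ near }0,$$

where $F_1,F_2$ are analytic and $F_1(0)=1/(4\pi)$. By (3), $F$ is positive and strictly decreasing.

**Lemma 7.** *For large $\gamma$, the set $\mathcal T=\{\Gamma\ge\gamma\}$ is a smooth solid torus within distance $1/4$ of the unit circle. It has the form $\{z^2\le\varpi(r),\ r_-\le r\le r_+\}$, with $\varpi$ strictly concave and $\varpi(r_\pm)=0$. On $\partial\mathcal T$,*

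$$\frac{|\nabla\Gamma|^2}{2r^2}=\Pi_0(r),$$

*where $\Pi_0$ is smooth, $\Pi_0>0$, and $\Pi_0'<0$ on $[r_-,r_+]$.*

*Proof.* The function $\Gamma$ is bounded away from the circle, so $\mathcal T$ shrinks to the circle as $\gamma\to\infty$. Define $S(r)$ by $F(S)=\gamma/\sqrt r$, and put $\ell=\log(1/S)$. Then $\varpi=rS-(r-1)^2$. At $s=S$, as $\gamma\to\infty$,

$$4\pi F\sim\ell,\quad 4\pi F'\sim-\frac1S,\quad4\pi F''\sim\frac1{S^2},\quad S'=-\frac{F}{2rF'}\sim\frac{S\ell}{2r},\quad S''=O(S\ell^2).$$

Hence $\varpi''=-2+o(1)$, which proves the geometric claims.

From $s_r=2-(s+2)/r$ and $|\nabla s|^2=s(s+4)/r^2$, we obtain on $\partial\mathcal T$

$$2r^3\Pi_0=r|\nabla\Gamma|^2=\tfrac14F^2-SFF'+S(S+4)F'^2+2(r-1)FF' .$$

Here $|r-1|\lesssim\sqrt S$. The third term dominates, so $\Pi_0>0$. Differentiate in $r$ and multiply by $(4\pi)^2$. The first two terms contribute $O(\ell^2)$. The third contributes $-(2+o(1))\ell/S$. The fourth contributes $-(2+o(1))\ell/S+O(\ell^2/\sqrt S)$. Thus $(r^3\Pi_0)'<0$, and so $\Pi_0'<0$. ∎

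Fix such a $\gamma$. Every smooth axisymmetric function on $\partial\mathcal T$ can be written as $q_1(r)+zq_2(r)$, with $q_1,q_2$ smooth and depending continuously on it in $C^\infty$. Near $r_\pm$, this follows from Whitney's theorem that a smooth even function of $z$ is a smooth function of $z^2$ [17].

For a function $q$ on $\mathbb R^5$, let $q^\flat=q-h$, where $h$ is harmonic outside $\mathcal T$, equals $q$ on $\partial\mathcal T$, and vanishes at infinity. Put $W_1=r^2\,1^\flat$ and $W_2=r^2z^\flat$. These are even and odd in $z$, respectively. Hence, on $\partial\mathcal T$,

$$\frac{\nabla\Gamma\cdot\nabla W_1}{r^2}=-\Pi_1(r),\qquad\frac{\nabla\Gamma\cdot\nabla W_2}{r^2}=-z\,\Pi_2(r),\qquad \Pi_2>0\text{ on }[r_-,r_+]. \tag{11}$$

For the sign, note that $z^\flat/z$ is annihilated by $\Delta_5+\frac2z\partial_z$. It is therefore harmonic outside the corresponding smooth body in $\mathbb R^4\times\mathbb R^3$. It vanishes on that body and tends to $1$ at infinity. By Hopf's lemma its normal derivative out of $\mathcal T$ is positive, while that of $\Gamma$ is negative.

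We extend $\Pi_0,\Pi_1,\Pi_2$ smoothly to a slightly larger interval.

### B. The Ring in an Ambient Flow

Let $K>0$, to be fixed in Lemma 9, and let $\varepsilon$ be small depending on $K$. Choose

$$\mathrm{Re}\ge\varepsilon^{-12},\qquad\delta=\mathrm{Re}^{-7/12}\le\varepsilon^7,\qquad\Lambda=\mathrm{Re}^{1/2}\ge\varepsilon^{-6},\qquad0<\kappa\le\varepsilon. \tag{12}$$

Let $\xi\le1$ be admissible with $\phi(0)\le K$. Splitting $\xi$ as in Lemma 2 bounds $\phi$ in $W^{2,10}(B_L)\subset C^{1,1/2}(B_L)$, where $B_L\subset\mathbb R^5$, by a constant $C(K,L)$. In the rescaled variable $y=x/\varepsilon$, write

$$\phi(\varepsilon y)=A+\varepsilon B\,y\cdot e+\varepsilon^{3/2}\tilde\phi(y),\qquad A=\phi(0),\quad B=\phi_z(0).$$

Then $|A|,|B|\le C_K$. Also $|\tilde\phi|\le C_K$ on $B_4$ and $|\Delta_5\tilde\phi|\le1$, so $\|\tilde\phi\|_{W^{2,10}(B_3)}\le C_K$.

Outside $\mathcal T$, define

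$$W=\Gamma+\varepsilon^3r^2[\phi(\varepsilon\,\cdot)]^\flat=\Gamma+\varepsilon^3AW_1+\varepsilon^4BW_2+\varepsilon^{9/2}W_3. \tag{13}$$

Boundary estimates bound $W_3=r^2\tilde\phi^\flat$ by $C_K$ in $W^{2,10}(B_2\setminus\mathcal T)$, and hence in $C^1$. Set

$$\Psi_*(x)=\varepsilon^{-1}W(x/\varepsilon),\qquad V_*=J\Psi_* .$$

Then $-E\Psi_*=r^2\xi$ outside $\varepsilon\mathcal T$. Since $W=\gamma$ on $\partial\mathcal T$, the flow $V_*$ is tangent to the torus, and $\gamma-W\asymp\operatorname{dist}(y,\mathcal T)$ on $B_2\setminus\mathcal T$.

We bring this flow smoothly to rest near the torus. Fix a smooth nondecreasing $\alpha_0$, equal to $0$ on $(-\infty,-2]$ and to $\pi/2$ on $[-1,\infty)$. Define $\Theta$ by

$$\Theta'(w)=\cos\alpha_0\big((w-\gamma)/\delta\big),\qquad\Theta(w)=w\ \text{ for }w\le\gamma-2\delta .$$

On $B_{2\varepsilon}$, with $W$ extended by $\gamma$ on the torus and evaluated at $x/\varepsilon$, put

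$$\Psi=\varepsilon^{-1}\Theta(W),\qquad\alpha=\alpha_0\big((W-\gamma)/\delta\big).$$

Elsewhere put $\Psi=\Psi_*$ and $\alpha=0$. Outside the torus, the change is confined to the layer

$$\mathcal L=\{x\in B_{2\varepsilon}\setminus\varepsilon\mathcal T:\ W\ge\gamma-2\delta\},$$

which has thickness $O(\varepsilon\delta)$ and volume $O(\varepsilon^3\delta)$.

Let $V=J\Psi$ and $\beta=\Psi-\psi$, so that $V=v+J\beta$. With $m=\max(|x|,\varepsilon)$,

$$\beta/r^2\asymp m^{-3},\qquad|\nabla(\beta/r^2)|\lesssim m^{-4}, \tag{14}$$

with constants independent of $K$. Indeed, outside $\varepsilon\mathcal T\cup\mathcal L$, the function $\varepsilon^{-1}\Gamma(x/\varepsilon)$ has these bounds, and the harmonic correction is smaller by a factor $C_K\varepsilon^3$. On $\varepsilon\mathcal T\cup\mathcal L$ we have $r\asymp\varepsilon$, $\Psi\asymp\varepsilon^{-1}$, $|\nabla\Psi|\lesssim\varepsilon^{-2}$, and $\phi+|\nabla\phi|\le C_K$. In particular, $|V|\lesssim\varepsilon^{-3}$ on $B_{8\varepsilon}$.

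### C. A Self-Consistent Wake

We supply vorticity inside the swarm and add a temporary damping $\kappa$. Put $\chi=\zeta(|x|/2\varepsilon)$ and

$$T=\pi\kappa\int r^2\xi,\qquad\nu=\mathrm{Re}^{-1}\sqrt{\operatorname{median}\{\varepsilon,T,1/\varepsilon\}}\ \le\ \varepsilon^{11}. \tag{15}$$

We will see that $T$ is the thrust.

**Lemma 8.** *There are $\tau\in(0,1]$ and a smooth admissible $\xi\le\tau$, with $\phi(0)\le K$, such that*

$$V\cdot\nabla\xi-\nu\Delta_5\xi+\kappa\xi=\sigma:=\Lambda\chi(\tau-\xi)\ge0. \tag{16}$$

*If $\phi(0)<K$, then $\tau=1$.*

*Proof.* For small $\varrho>0$, let $\mathcal S$ be the closed convex set of axisymmetric $\xi\in C_0(\mathbb R^5)$ satisfying

$$0\le\xi\le\min\big(1,\exp(-\varrho(|x|-1))\big),\qquad\phi(0)\le K,\qquad\int\xi\le\frac\Lambda\kappa\int\chi .$$

In this proof, constants may depend on every parameter except $\varrho$. Splitting at $|x|=\varrho^{-3/2}$ gives $\int r^2\xi\le C\varrho^{-3}$. The inequality of Feng and Šverák [13, (1.22)],

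$$\|v\|_\infty\lesssim\Big(\int r^2\xi\Big)^{1/4}\Big(\int\xi\Big)^{1/4}\|\xi\|_\infty^{1/2},$$

then gives $\|V\|_\infty\le C\varrho^{-3/4}$. Fix $\varrho$ so small that $\varrho\|V\|_\infty+\varrho^2\le\kappa$ throughout $\mathcal S$.

Given $\xi\in\mathcal S$, compute $V$ and $\nu$ from it. Let $\hat\xi$ be the unique decaying solution of

$$V\cdot\nabla\hat\xi-\nu\Delta_5\hat\xi+\kappa\hat\xi=\Lambda\chi(1-\hat\xi).$$

It is obtained by solving on increasing balls. Zero is a subsolution, $1$ is a supersolution, and $\exp(-\varrho(|x|-1))$ is a supersolution on $|x|\ge1$. Thus $\hat\xi$ obeys the pointwise bound defining $\mathcal S$. Identity (6) with $a=1$ gives the integral bound.

With $\hat\phi=(-\Delta_5)^{-1}\hat\xi$ and $\tau=\min(1,K/\hat\phi(0))$, the map $\xi\mapsto\tau\hat\xi$ therefore preserves $\mathcal S$. It is compact by interior estimates and uniform decay, and continuous by uniqueness. Schauder's theorem gives a fixed point, which is smooth by elliptic bootstrapping. If $\tau<1$, then $\phi(0)=K$. ∎

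**Lemma 9.** *The solution satisfies $\phi(0)+T\lesssim1$, with a constant independent of $K$, and*

$$\int_{B_{2Z}}(|v|^2+\psi\xi)\lesssim TZ+1\qquad(Z\ge1). \tag{17}$$

*Proof.* Testing (16) with $\zeta(|x|/4\varepsilon)$ gives

$$\int\sigma\lesssim\varepsilon^{-1}. \tag{18}$$

Testing with $r^2$ and using (4), (14), and $\xi\le1$ gives

$$\frac T\pi=\int r^2\sigma-2\int\xi\beta_z\ \lesssim\ \varepsilon+\int\frac{r^2\xi}{|x|^4}\ \lesssim\ 1+\phi(0). \tag{19}$$

Now take $x_0=-Ze$ in (8), and write $M_Z$ for $M$. Identity (6), Lemma 2, and (9) give

$$\frac{M_Z}2\le\int a\sigma-\int\xi\lambda\,(x+Ze)\cdot\nabla\beta .$$

Subtract $1/(2Z^2)$ times the equality in (19):

$$\frac{M_Z}2-\frac T{2\pi Z^2}\le\int\Big(a-\frac{r^2}{2Z^2}\Big)\sigma-\int\xi\Big[\lambda\,x\cdot\nabla\beta+Z(\lambda-Z^{-3})\beta_z\Big].$$

On the support of $\sigma$, Taylor expansion gives $|a-r^2/(2Z^2)|\lesssim\varepsilon^3Z^{-3}$.

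The bracket is $O\big(Z^{-3}r^2(|x|^{-3}+\lambda)\big)$. To see this, note that (14) gives $|x\cdot\nabla\beta|+|x||\beta_z|\lesssim r^2|x|^{-3}$. For $|x|\le Z/2$, use $\lambda\lesssim Z^{-3}$ and $|\lambda-Z^{-3}|\lesssim|x|Z^{-4}$. For $|x|\ge Z/2$, use $Z\le2|x|$.

By (4) and (18),

$$M_Z\lesssim TZ^{-2}+Z^{-3}\big(1+\phi(0)+\phi(-Ze)\big). \tag{20}$$

Since $\xi\le1$, (4) also gives $\phi(0)\lesssim1+\phi(-e)$. At $Z=1$, (19), (20), and Lemma 2 yield $M_1\lesssim1+\sqrt{M_1}$. Hence $M_1+\phi(0)+T\lesssim1$.

For general $Z$, absorb the term $\phi(-Ze)\le\sqrt{2M_Z}$ in (20). This gives $M_Z\lesssim TZ^{-2}+Z^{-3}$, and Lemma 2 gives (17). ∎

We now fix $K$ above this absolute bound on $\phi(0)$. Then $\tau=1$, and all constants $C_K$ are absolute.

The next step is the key one. The ring pumps vorticity away from the swarm. If the thrust were small, (17) would leave too little energy to carry that vorticity either outward or back around the ring.

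**Lemma 10.** *For all sufficiently small $\varepsilon$, we have $T\gtrsim1$, uniformly over the parameters (12).*

*Proof.* Let $Q$ be a small absolute constant, put $Z=Q^{-2}$, and suppose $T\le1/Z$. By (14) and (17),

$$\int_{1\le|x|\le2Z}(|V|^2+\psi\xi)\lesssim1. \tag{21}$$

Choose a smooth $H$ supported in $[Q/2,Q]$, with $0\le H\le1$ and $\int_{\mathbb R}H(s)\,ds=Q/4$. Fix a smooth $h_0$ with values in $[0,1]$, equal to $0$ on $[-1,0]$ and to $1$ on $[1/2,1]$. Put

$$h=\big(1-\zeta(|x|/\varepsilon)\big)\,\zeta(|x|/Z)\,h_0(z/|x|).$$

Since $\Psi\ge\beta$, (14) shows that

$$r^2\lesssim Q|x|^3\quad\text{wherever }H(\Psi)\ne0\text{ and }|x|\ge\varepsilon. \tag{22}$$

The support of $H(\Psi)h$ avoids the torus and the layer. There $E\Psi=-r^2\xi$ and $|\nabla\Psi|\le C_Q\varepsilon^{-2}$, so $|E(H(\Psi)h)|\le C_Q\varepsilon^{-4}$. Test (16) with $H(\Psi)h$. Because $V\cdot\nabla\Psi=0$ and $\sigma\ge0$,

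$$\int\xi H(\Psi)\,V\cdot\nabla h\le C_Q\varepsilon. \tag{23}$$

We split the left side according to which factor of $h$ is differentiated.

i) *Inner cutoff.* By (22), in the shell $\varepsilon\le|x|\le2\varepsilon$ the factor $h_0$ equals $\mathbf 1_{z>0}$ wherever $H(\Psi)\neq0$. On each quarter-circle from the axis to $z=0$, the flux element of $V$ is $d\Psi$, and $\Psi$ runs from $0$ to a value above $Q$. If $\xi$ is replaced by $1$, this term is therefore exactly $Q/4$. By (12) and (18), the replacement changes it by at most

$$C\varepsilon^{-4}\int\chi(1-\xi)=C\varepsilon^{-4}\Lambda^{-1}\int\sigma\lesssim\varepsilon .$$

ii) *Outer cutoff.* On $Z\le|x|\le2Z$ we have $\beta\lesssim Q^2$. Thus $\psi\ge Q/4$ wherever $H(\Psi)\ne0$, and $\xi^2H(\Psi)^2\le4\xi\psi/Q$. By Cauchy–Schwarz and (21), this term is $O(Z^{-1}Q^{-1/2})=O(Q^{3/2})$.

iii) *Angular cutoff.* Here $r\ge|x|/2$, so (22) forces $|x|\gtrsim1/Q$. For dyadic $L\gtrsim1/Q$, let

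$$\Omega_L=\{L\le|x|\le2L,\ r\ge|x|/2\}\cap B_{2Z}.$$

By (3), $G\gtrsim L$ on $\Omega_L\times\Omega_L$. Hence (21) gives $L\big(\int_{\Omega_L}\xi\big)^2\lesssim1$. Since $\xi^2\le\xi$, the contribution of $\Omega_L$ is at most

$$\frac CL\Big(\int_{\Omega_L}\xi\Big)^{1/2}\Big(\int_{\Omega_L}|V|^2\Big)^{1/2}\lesssim L^{-5/4}.$$

The sum over $L$ is $O(Q^{5/4})$.

Substituting in (23) gives $Q/4\le CQ^{5/4}+C_Q\varepsilon$. This is false if we choose first $Q$ and then $\varepsilon$ small. Hence $T>Q^2$. ∎

Thus $T\asymp1$, and (15) gives exactly $\nu=\sqrt T/\mathrm{Re}$.

### D. Forces and Power

The flow $V$ alone would need very large forces to hold the ring in place. We cancel them with swirl. Near the torus, define

$$\Pi(\varepsilon y)=\varepsilon^{-6}\big[\Pi_0-\varepsilon^3A\,\Pi_1-\varepsilon^4B\,z\,\Pi_2\big](y).$$

By (11) and (13), $\Pi$ agrees with $|V_*|^2/2$ on the boundary of the torus up to $O(\varepsilon^{-3/2})$. The first three terms of (13) are uniformly smooth, so

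$$\big|\tfrac12|V_*|^2-\Pi\big|\lesssim\varepsilon^{-6}(\varepsilon^{9/2}+\delta)\lesssim\varepsilon^{-3/2}\quad\text{on }\mathcal L. \tag{24}$$

Lemma 7 gives $-r\Pi_r\asymp\varepsilon^{-6}$ on $\varepsilon\mathcal T\cup\mathcal L$. We can therefore define the smooth fields

$$u_\theta=\sin\alpha\,\sqrt{-r\Pi_r},\qquad u=V+u_\theta e_\theta,\qquad k=\sin^2\alpha .$$

On the torus $V=0$, so $u\cdot e=0$ there.

*Proof of Theorem 5.* **Step 1: the force.** Write $-E\Psi=r^2(\xi+\xi_b)$. The chain rule gives

$$\xi_b=(\cos\alpha-1)\xi-\varepsilon\,\Theta''(W)|V_*|^2\,\mathbf 1_{\mathcal L}, \tag{25}$$

and hence

$$\xi_b\nabla\Psi=(\cos\alpha-1)\xi\nabla\Psi+\tfrac12|V_*|^2\nabla k .$$

We also have $-\Delta V=\operatorname{curl}(r(\xi+\xi_b)e_\theta)$ and

$$u\cdot\nabla u=(\xi+\xi_b)\nabla\Psi+\nabla\tfrac12|V|^2-\frac{u_\theta^2}re_r+\frac{V\cdot\nabla(ru_\theta)}re_\theta .$$

Let $g_1(r,z)=\int_r^\infty\sigma(r',z)\,r'dr'$. It is smooth, nonnegative, and supported in $B_{4\varepsilon}$. By (16), the field

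$$\xi\nabla\Psi+\nu\operatorname{curl}(r\xi e_\theta)+\kappa v-g_1e \tag{26}$$

has zero curl, so it is a gradient. Our choice of swirl gives

$$\Pi\nabla k-\frac{u_\theta^2}re_r=\nabla(k\Pi)-k\Pi_ze .$$

Therefore, for a suitable pressure,

$$u\cdot\nabla u+\nabla p-\nu\Delta u+\kappa v=f:=g_1e-k\Pi_ze+f_\perp+f_\theta+f_\nu, \tag{27}$$

where

$$\begin{aligned}f_\perp&=(\cos\alpha-1)\xi\nabla\Psi+(\tfrac12|V_*|^2-\Pi)\nabla k,\\ f_\theta&=r^{-1}V\cdot\nabla(ru_\theta)\,e_\theta,\\ f_\nu&=\nu\operatorname{curl}(r\xi_be_\theta)-\nu\Delta(u_\theta e_\theta).\end{aligned}$$

The force $f$ is smooth and supported in $B_{4\varepsilon}$.

To compute its resultant, use $\int f\cdot e\,dx=\pi\int r(\operatorname{curl}f)_\theta$ and

$$r^{-1}(\operatorname{curl}f)_\theta=(V\cdot\nabla-\nu\Delta_5)(\xi+\xi_b)-r^{-2}\partial_z(u_\theta^2)+\kappa\xi .$$

Against the weight $r^2$, the transport term vanishes by (4) applied to $\xi+\xi_b$. The viscous and swirl terms vanish on integration by parts. By (15) and axisymmetry, $\int f\,dx=Te$.

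**Step 2: estimates.** Recall that $|u|\lesssim\varepsilon^{-3}$ on $B_{4\varepsilon}$. A force of $L^1$ norm $O(\varepsilon^3)$ thus uses power $O(1)$.

i) *The load $g_1$.* By (25), $\int r^2|\xi_b|\lesssim1$. Test (16) with $\zeta(|x|)\Psi$. The transport term is supported in $1\le|x|\le2$, where all fields are bounded. The viscous and damping terms are also bounded. Hence $\int\Psi\sigma\lesssim1$. Since $\Psi\gtrsim r^2\varepsilon^{-3}$ on $B_{4\varepsilon}$,

$$\int g_1\,dx=\pi\int r^2\sigma\lesssim\varepsilon^3. \tag{28}$$

ii) *The load $-k\Pi_z$.* Its restriction to the torus is

$$g=\varepsilon^{-3}B\,\Pi_2(r/\varepsilon)\,\mathbf 1_{\varepsilon\mathcal T},$$

which does no work. Its restriction to $\mathcal L$ has $L^1$ norm $O(\delta)$.

iii) *The force $f_\perp$.* It is supported in $\mathcal L$ and parallel to $\nabla\Psi_*$, so $f_\perp\cdot u=0$. Since $\int|\nabla k|\,dx\lesssim\varepsilon^2$, (24) gives $\|f_\perp\|_1\lesssim\varepsilon^{1/2}$.

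iv) *The force $f_\theta$.* It is supported in $\mathcal L$. Because $V\cdot\nabla\alpha=0$, we have $|f_\theta|\lesssim\varepsilon^{-7}$. Hence $\|f_\theta\|_1\lesssim\delta\varepsilon^{-4}\le\varepsilon^3$.

v) *The force $f_\nu$.* Testing the equation for $\xi^2$ with $r^2\zeta(|x|/2\varepsilon)$ and using (18) gives $\nu\int_{B_{2\varepsilon}}r^2|\nabla\xi|^2\lesssim\varepsilon$. Differentiating (25) and $u_\theta$ gives

$$|f_\nu|\lesssim\nu r|\nabla\xi|\,\mathbf 1_{B_{2\varepsilon}}+\nu\varepsilon^{-5}\Big[\mathbf 1_{B_{2\varepsilon}}+\big(\delta^{-2}+\delta^{-1}|\nabla_y^2W|\big)\mathbf 1_{\mathcal L}\Big].$$

The function $\nabla_y^2W$ is bounded in $L^1$ near $\partial\mathcal T$, and $\nu/\delta\lesssim\varepsilon^5$. Thus

$$\|f_\nu\|_1\lesssim\nu^{1/2}\varepsilon^2+\nu\delta^{-1}\varepsilon^{-2}\lesssim\varepsilon^3 .$$

Together these estimates give

$$\int|f-ge|\,dx\lesssim\varepsilon^{1/2},\qquad\int|f\cdot u|\,dx\lesssim1. \tag{29}$$

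In particular, $B\int_{\mathcal T}\Pi_2\,dy=T+O(\varepsilon^{1/2})$. Lemma 10 and (11) now give

$$B\asymp1,\qquad0\le g\lesssim\varepsilon^{-3}. \tag{30}$$

**Step 3: removal of the damping.** For $\kappa>0$ the vorticity decays exponentially. Thus $u=O(|x|^{-3})$, $\nabla u=O(|x|^{-4})$, and $p=O(|x|^{-2})$ after subtracting a constant. Multiply (27) by $u$ and integrate. Since $\int v\cdot u\,dx=2\pi\int\Psi\xi\ge0$, we obtain (7).

Fix $\varepsilon$ and $\mathrm{Re}$, and let $\kappa\to0$. We have $0\le\xi\le1$, $\phi(0)\le K$, and $\nu\asymp1/\mathrm{Re}$. Local elliptic estimates therefore bound all derivatives of $\xi$, $\phi$, $u$, and $f$ on compact sets, uniformly in $\kappa$. A subsequence converges locally smoothly, and $T$ and $\nu$ converge as well. The limit is a steady solution of (1) with $\int f\,dx=Te$ and $\sqrt T/\nu=\mathrm{Re}$. It satisfies (29) and (30), and it satisfies (7) by weak lower semicontinuity.

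Finally, take $\varepsilon=\mathrm{Re}^{-1/12}$. Since $R=4\varepsilon$ and $T\asymp1$, we have $P_F\asymp1/\varepsilon$. The claimed bounds follow from (29) and (30), and rescaling gives the prescribed $T$ and $R$. ∎

### E. Exactly Downward Thrust in an Ideal Fluid

*Proof of Theorem 6.* Fix a small $\varepsilon$. In the construction above, let $\mathrm{Re}\to\infty$ and $\kappa\to0$. Along a subsequence, $\xi$ converges weak-$*$, and $\phi$ and $\Psi_*$ converge locally in $C^1$, the latter up to the torus. The field $V$ converges almost everywhere, with local bounds, to $V_*$ outside the torus and to zero inside. We keep the same names for the limits. The velocity bound in (17) and the bound $B\asymp1$ persist.

By (18), $\int\chi(1-\xi)\to0$, so the limit has $\xi=1$ in $B_{4\varepsilon}$. The sources $\sigma$ converge to the nonnegative measure $\operatorname{div}(\xi V)$. This measure vanishes both inside and outside that ball, so it is carried by the sphere. It has bounded surface density because $\xi V$ is locally bounded. Consequently $g_1$ converges weakly to a bounded nonnegative function satisfying (28). By (26), $\xi\nabla\Psi-g_1e$ is a gradient.

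Now $\Delta_5\tilde\phi$ is constant on $B_4$. Hence $W_3$ is bounded in every $C^j$ norm on $B_2\setminus\mathcal T$, uniformly in $\varepsilon$. The decomposition following Lemma 7 gives functions $\Pi_3(r)$ and $\Pi_4(r)$, uniformly bounded in $C^1$, such that

$$\hat\Pi(\varepsilon y)=\Pi(\varepsilon y)+\varepsilon^{-3/2}[\Pi_3+z\Pi_4](y)$$

equals $|V_*|^2/2$ exactly on the boundary of the torus. For small $\varepsilon$, Lemma 7, (11), and (30) give

$$\hat\Pi_r<0,\qquad-\hat\Pi_z=\varepsilon^{-3}(B\Pi_2-\varepsilon^{1/2}\Pi_4)\asymp\varepsilon^{-3}\quad\text{on }\varepsilon\mathcal T .$$

Set $u=V_*$ outside the torus and $u=(-r\hat\Pi_r)^{1/2}e_\theta$ inside. Let $q$ equal $|V_*|^2/2$ outside and $\hat\Pi$ inside. Both velocities are tangent to the interface, and $q$ is continuous across it. Hence $\operatorname{div}u=0$ and, in distributions,

$$\operatorname{div}(u\otimes u)=\xi\nabla\Psi+\nabla q-\mathbf 1_{\varepsilon\mathcal T}\hat\Pi_z\,e .$$

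Thus $u$ solves the Euler equations with the bounded load

$$g=g_1-\mathbf 1_{\varepsilon\mathcal T}\hat\Pi_z\ge0 .$$

Its total weight is of order one. Only $g_1$ does work, so $\int g|u\cdot e|\,dx\lesssim1$ by (28). The ratio of the power to $P_F$ is $O(\varepsilon)$, and (14) and (17) give the energy growth. Choose $\varepsilon$ small in terms of $\eta$ and rescale. ∎

## VI. Conclusion

In the continuum model, the ideal power of a hovering swarm is not determined by its weight and size, even up to a constant factor. Centrally loaded axisymmetric swarms started from rest obey the momentum-theory scaling. A swarm inside a stationary swirling ring can use an arbitrarily small fraction of that power. Its thrust is exactly downward in an ideal fluid, and asymptotically downward in a viscous one. The surrounding wind, of order at least $\sqrt T/R$, is unavoidable in the setting of Theorem 1.

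These results are existence theorems and do not yet give a flight design. The ring of Theorem 5 carries a horizontal wind of order $\mathrm{Re}^{1/6}\sqrt T/R$, which would cause airframe losses that $P$ omits. We have not computed the constants, shown that the flows are stable or reachable from rest, or realized them with finitely many rotors. The best steady value of $P/P_F$ lies between constant multiples of $\mathrm{Re}^{-1}$ and $\mathrm{Re}^{-1/12}$, and its true order remains open.
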